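\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\dv}{\mathbf{d}}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\erfc}{erfc}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Lifted $\ell_1$-optimization thresholds, one equation at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\textbf{Abstract}}\vspace*{0.1in}

We consider the recovery of sparse solutions of under-determined Gaussian linear systems by $\ell_1$-minimization. In \cite{StojnicLift} Stojnic obtained the so-called lifted lower bounds on the \emph{sectional} threshold, the \emph{strong} threshold, and the strong threshold for non-negative vectors. His argument combines Gordon's min-max comparison theorem, saddle point asymptotics, and concentration of measure. We prove all three bounds without any of these tools. The equations are imposed one at a time, and each of them multiplies an exponential moment of the remaining bad directions by at most $\sqrt{1-2b}$ on average, where $b$ is the parameter of the moment. This follows from the fundamental theorem of calculus along a line and a rotation of two Gaussian vectors. The resulting conditions are equivalent to those of \cite{StojnicLift} and have one parameter fewer. They come with explicit failure probabilities in every dimension.

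\vspace*{0.2in}\noindent\textbf{Index Terms: $\ell_1$-minimization; strong and sectional thresholds; random hyperplane sections.}

\section{Introduction}
\label{sec:intro}

Let $A$ be an $m\times n$ matrix, $m<n$, and let $\x\in\mathbb{R}^n$ be $k$-sparse, that is, have at most $k$ nonzero entries. One is given $A$ and $\y=A\x$, and attempts to find $\x$ by solving
\begin{equation}
\min_{\hat\x}\ \|\hat\x\|_1\quad\mbox{subject to}\quad A\hat\x=\y.\label{eq:l1}
\end{equation}
We say that $\x$ is \emph{recovered} if it is the unique minimizer. Throughout, the entries of $A$ are i.i.d.\ standard normal, and $\alpha=m/n$ and $\beta=k/n$ lie in $(0,1)$. An event has \emph{overwhelming probability} if, for fixed $\alpha$ and $\beta$, the probability of its complement decays exponentially in $n$. We write $z$ for a standard normal scalar and $s_+=\max(s,0)$.

That (\ref{eq:l1}) succeeds with $k$ proportional to $n$ goes back to Cand\`es, Romberg, and Tao \cite{CRT} and to Donoho \cite{Donoho}. For a given $\alpha$, the supremum of the values of $\beta$ for which recovery has overwhelming probability depends on which vectors have to be recovered. It is called the \emph{weak} threshold if the support and the signs of $\x$ are prescribed, the \emph{sectional} threshold if only the support is prescribed, and the \emph{strong} threshold if one matrix has to recover all $k$-sparse vectors. Donoho \cite{Donoho} determined the first and bounded the other two from below by counting faces of projected polytopes. Donoho and Tanner \cite{DT} treated non-negative vectors. Stojnic \cite{StojnicVarious} gave another approach, based on Gordon's escape theorem \cite{Gordon88}. We call the bounds from that approach \emph{direct}.

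In \cite{StojnicLift} Stojnic improved the direct bounds. To state his result, put, for $c>0$,
\begin{equation}
I_{sph}(c,\alpha)=\hat\gamma-\frac{\alpha}{2c}\log\Big(1-\frac{c}{2\hat\gamma}\Big),\qquad
\hat\gamma=\frac{2c-\sqrt{4c^2+16\alpha}}{8}.\label{eq:Isph}
\end{equation}
With infima taken over $\gamma>c/2$ and $\nu,\eta\geq0$, put also
\begin{align}
I_{sec}(c,\beta)&=\inf\Big(\gamma+\frac{\beta}{c}\log Ee^{\frac{c}{4\gamma}(|z|+\nu)^2}
+\frac{1-\beta}{c}\log Ee^{\frac{c}{4\gamma}(|z|-\nu)_+^2}\Big),\label{eq:Isec}\\
I_{str}(c,\beta)&=\inf\Big(\gamma+\eta(2\beta-1)+\frac1c\log Ee^{c\theta(z)}\Big),\label{eq:Istr}\\
I_{str}^+(c,\beta)&=\inf\Big(\gamma+\eta(2\beta-1)+\frac1c\log Ee^{c\theta^+(z)}\Big),\label{eq:Inon}
\end{align}
where
\[
\theta(z)=\max\Big(\frac{(|z|+\nu)^2}{4\gamma}-\eta,\frac{(|z|-\nu)_+^2}{4\gamma}+\eta\Big),\quad
\theta^+(z)=\max\Big(\frac{(z-\nu)^2}{4\gamma}-\eta,\frac{(z-\nu)_+^2}{4\gamma}+\eta\Big).
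\]

\begin{theorem}[Lifted lower bounds; Theorems 5, 6, and 9 of \cite{StojnicLift}]\label{thm:main}
Suppose that
\begin{equation}
\inf_{c>0}\Big(-\frac c2+I(c,\beta)+I_{sph}(c,\alpha)\Big)<0.\label{eq:cond}
\end{equation}
Then the following holds with overwhelming probability.
\begin{enumerate}
\item If $I=I_{sec}$, then (\ref{eq:l1}) recovers every $\x$ supported in a given set of $k$ coordinates.
\item If $I=I_{str}$, then (\ref{eq:l1}) recovers every $k$-sparse $\x$.
\item If $I=I_{str}^+$, then (\ref{eq:l1}) with the added constraint $\hat\x\geq0$ recovers every $k$-sparse $\x\geq0$.
\end{enumerate}
\end{theorem}

Our $c$ is the $c_3^{(s)}$ of \cite{StojnicLift}, and in the strong cases our $\nu,\eta,\theta$ are its $\nu_{str}^{(1)},\nu_{str}^{(2,s)},\mathbf{t}_i^{(s)}$. That paper also expands the expectations in error functions for numerical purposes; we work with the defining expectations. It formally allows the endpoints $\gamma=c/2$ and $c=0$, which add nothing. At $\gamma=c/2$ the expressions in (\ref{eq:Isec})--(\ref{eq:Inon}) are infinite. The case $c=0$ is a limit, and a negative limit gives a negative value at some $c>0$.

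The proof in \cite{StojnicLift}, which follows \cite{StojnicHop}, is the only one we know. It writes $\min_{\w\in S}\|A\w\|_2$, for a set $S$ of bad directions, as a min-max of a Gaussian process and applies Gordon's comparison theorem \cite{Gordon85} to an exponential of that process. Two Laplace transforms are then evaluated asymptotically, and concentration turns a bound on the mean into a bound on the probability. The last two steps can be shortened by Markov's inequality, but the main work is still done by the comparison theorem. The escape theorem behind the direct bounds rests on it as well; see \cite[Section 13.4]{BSS} for a recent account. For a convex cone, integral geometry offers a different route \cite{ALMT,MT}. The cones here, however, are unions of exponentially many convex cones, and a union bound would replace by a sum the maximum over signs and supports that is visible in (\ref{eq:Isec})--(\ref{eq:Inon}).

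Our proof compares no Gaussian processes and involves no asymptotics. It rests on one exact identity, Lemma \ref{lem:line}. Beyond calculus and elementary probability, it uses only the fact that a finite convex function on $\mathbb{R}^n$ is differentiable almost everywhere \cite[Theorem 25.5]{Rock}.

Several ingredients are borrowed. The deterministic estimates (\ref{eq:fsec}), (\ref{eq:fstr}), and (\ref{eq:fnon}), and the function $q$ in Lemma \ref{lem:param}, come from \cite{StojnicVarious,StojnicLift}; we derive the estimates by the Cauchy--Schwarz inequality instead of Lagrange duality. The exponential moment that we track is a symmetrized form of the one used for convex cones by McCoy and Tropp \cite[Proposition 4.6 and Remark 4.7]{MT}. For such cones it is the generating function of the intrinsic volumes, so its behavior under random sections is known from the conic kinematic formula. The rotation in the proof of Lemma \ref{lem:line} is the device of Maurey and Pisier \cite{Pisier}. We are not aware of an earlier appearance of Lemmas \ref{lem:line} and \ref{lem:escape} for arbitrary sets.

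Section \ref{sec:sec} contains the whole probabilistic argument and its application to the sectional threshold. Section \ref{sec:str} treats the strong threshold and Section \ref{sec:non} treats non-negative vectors. Section \ref{sec:conc} has some closing comments.

\section{Lifted $\ell_1$-minimization sectional threshold}
\label{sec:sec}

Fix $K\subset\{1,\dots,n\}$ with $|K|=k$, and let $p_{sec}$ be the probability that some $\x$ supported in $K$ is not recovered. Consider the following compact subset of the unit sphere:
\begin{equation}
S_K=\Big\{\w\in S^{n-1}:\ \sum_{i\notin K}|w_i|\leq\sum_{i\in K}|w_i|\Big\}.\label{eq:SK}
\end{equation}
The usual null-space argument applies. If $\x$ is supported in $K$ and is not recovered, then some nonzero $\dv\in\ker A$ satisfies
\[
\|\x\|_1\geq\|\x+\dv\|_1\geq\|\x\|_1-\sum_{i\in K}|d_i|+\sum_{i\notin K}|d_i|,
\]
and so $\dv/\|\dv\|_2\in S_K$. Hence $p_{sec}\leq P(S_K\cap\ker A\neq\emptyset)$.

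\subsection{Upper-bounding $p_{sec}$}

We first bound the probability that $\ker A$ meets an arbitrary compact subset of the sphere. If $\w$ satisfies one equation $\av^T\w=0$, then $\h^T\w=(\h+t\av)^T\w$ for every $\h$ and every real $t$. The next lemma computes what is gained by choosing the best $t$.

\begin{lemma}\label{lem:line}
Let $S\subset S^{n-1}$ be nonempty and compact, and let $N(\uv)=\max_{\w\in S}|\uv^T\w|$. Let $\h$ and $\av$ be independent standard normal vectors in $\mathbb{R}^n$, and let $0<b<1/2$. Then
\begin{equation}
E\inf_{t\in\mathbb{R}}e^{bN(\h+t\av)^2}=\sqrt{1-2b}\;Ee^{bN(\h)^2}.\label{eq:line}
\end{equation}
\end{lemma}

\begin{proof}
The function $N$ is a seminorm, so it is differentiable almost everywhere. It is positive outside a hyperplane, and $N\leq\|\cdot\|_2$, so both expectations are finite. Suppose that $N$ is differentiable at $\uv$, and choose $\vv\in S\cup(-S)$ with $N(\uv)=\uv^T\vv$. The linear function given by $\vv$ lies below $N$ and touches it at $\uv$, so $\nabla N(\uv)=\vv$. Thus
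\begin{equation}
\|\nabla N(\uv)\|_2=1,\qquad\uv^T\nabla N(\uv)=N(\uv).\label{eq:grad}
\end{equation}

Put $\phi(t)=e^{bN(\h+t\av)^2}$. This function is convex, so from $t=0$ it descends to its infimum on one side and does not descend on the other. With $\phi'$ denoting the right derivative,
\begin{equation}
\phi(0)-\inf_t\phi(t)=\int_0^\infty(-\phi'(t))_+\,dt+\int_{-\infty}^0(\phi'(t))_+\,dt.\label{eq:ftc}
\end{equation}
Replacing $\av$ by $-\av$ exchanges the two integrals, so they have the same expectation.

Fix $t>0$ and let $r=\sqrt{1+t^2}$. The vectors
\[
\g=(\h+t\av)/r,\qquad\tilde\g=(t\h-\av)/r
\]
are independent and standard normal, and $\av=(t\g-\tilde\g)/r$. By (\ref{eq:grad}), the variable $\zeta=\tilde\g^T\nabla N(\g)$ is standard normal conditionally on $\g$. By homogeneity and (\ref{eq:grad}), almost surely
\[
N(\h+t\av)=rN(\g),\qquad\av^T\nabla N(\h+t\av)=\av^T\nabla N(\g)=\frac{tN(\g)-\zeta}{r}.
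\]
Therefore
\[
-\phi'(t)=2bN(\g)\,\big(\zeta-tN(\g)\big)\,e^{b(1+t^2)N(\g)^2}.
\]
Set $G(s)=e^{bs^2}E(z-s)_+$ and $R=N(\h)$. Since $N(\g)$ has the law of $R$ for every $t$,
\[
E(-\phi'(t))_+=2b\,E\big[e^{bR^2}R\,G(tR)\big].
\]
Integrate over $t>0$, use Tonelli's theorem, and substitute $s=tR$, which is allowed because $R>0$ almost surely. Then (\ref{eq:ftc}) becomes
\[
Ee^{bR^2}-E\inf_t\phi(t)=\Big(4b\int_0^\infty G(s)\,ds\Big)Ee^{bR^2}.
\]
So $E\inf_t\phi(t)=\kappa\,Ee^{bR^2}$, where $\kappa$ depends on $b$ but not on $S$. To find $\kappa$, let $S$ be a single point. Then $\inf_t\phi(t)=1$ almost surely and $Ee^{bR^2}=Ee^{bz^2}=(1-2b)^{-1/2}$. Hence $\kappa=\sqrt{1-2b}$.
\end{proof}

We now apply the lemma once for each row of $A$.

\begin{lemma}\label{lem:escape}
Let $S$, $\h$, and $b$ be as in Lemma \ref{lem:line}. Then
\begin{equation}
P(S\cap\ker A\neq\emptyset)\leq(1-2b)^{\frac{m+1}{2}}\,E\max_{\w\in S}e^{b(\h^T\w)^2}.\label{eq:escape}
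\end{equation}
In particular, if $f\geq0$ is continuous and $\uv^T\w\leq\sqrt{f(\uv)}$ for all $\uv\in\mathbb{R}^n$ and $\w\in S$, then
\begin{equation}
P(S\cap\ker A\neq\emptyset)\leq2(1-2b)^{\frac m2}\,Ee^{bf(\h)}.\label{eq:escapef}
\end{equation}
\end{lemma}

\begin{proof}
For compact $T\subset S^{n-1}$ put $Z(T)=E_{\h}\max_{\w\in T}e^{b(\h^T\w)^2}$, where a maximum over the empty set is $0$. For every $t$,
\[
\max_{\w\in T\cap\av^\perp}e^{b(\h^T\w)^2}\leq\max_{\w\in T}e^{b((\h+t\av)^T\w)^2}.
\]
Taking the infimum over $t$ and using Lemma \ref{lem:line} gives
\begin{equation}
E_{\av}Z(T\cap\av^\perp)\leq\sqrt{1-2b}\;Z(T),\label{eq:step}
\end{equation}
which also holds for empty $T$. Let $\av_1,\dots,\av_m$ be the rows of $A$, let $S_0=S$, and let $S_j=S_{j-1}\cap\av_j^\perp$. (By compactness the maximum over $S_j$ is upper semicontinuous in $(\h,A)$, hence measurable.) Applying (\ref{eq:step}) to $T=S_{j-1}$, conditionally on the first $j-1$ rows, for $j=1,\dots,m$, we get $EZ(S_m)\leq(1-2b)^{m/2}Z(S)$. If $S_m=S\cap\ker A$ contains a point, then $Z(S_m)\geq Ee^{bz^2}=(1-2b)^{-1/2}$. Markov's inequality now gives (\ref{eq:escape}). For (\ref{eq:escapef}), note that $e^{b(\h^T\w)^2}\leq e^{bf(\h)}+e^{bf(-\h)}$ for all $\w\in S$.
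\end{proof}

It remains to choose $f$. Let $\nu\geq0$ and $\w\in S_K$. By (\ref{eq:SK}) and then the Cauchy--Schwarz inequality,
\begin{equation}
\uv^T\w\leq\sum_{i\in K}(|u_i|+\nu)|w_i|+\sum_{i\notin K}(|u_i|-\nu)_+|w_i|\leq\sqrt{f_K(\uv)},\label{eq:fsec}
\end{equation}
where
\[
f_K(\uv)=\sum_{i\in K}(|u_i|+\nu)^2+\sum_{i\notin K}(|u_i|-\nu)_+^2.
\]
The coordinates of $\h$ are independent, so $Ee^{bf_K(\h)}=e^{n\Lambda_{sec}(b,\nu)}$ with
\[
\Lambda_{sec}(b,\nu)=\beta\log Ee^{b(|z|+\nu)^2}+(1-\beta)\log Ee^{b(|z|-\nu)_+^2}.
\]
Completing the square shows that these two expectations are
\[
\frac{e^{\frac{b\nu^2}{1-2b}}}{\sqrt{1-2b}}\Big(1+\erf\frac{\sqrt2\,b\nu}{\sqrt{1-2b}}\Big)
\qquad\mbox{and}\qquad
\frac{e^{\frac{b\nu^2}{1-2b}}}{\sqrt{1-2b}}\erfc\frac{\nu}{\sqrt{2(1-2b)}}+\erf\frac{\nu}{\sqrt2},
\]
which is how they are written in \cite[Theorem 5]{StojnicLift}.

Together with (\ref{eq:escapef}), this bounds $p_{sec}$. The next lemma serves only to express the bound in the parameters of Theorem \ref{thm:main}.

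\begin{lemma}\label{lem:param}
Let $c>0$, $\gamma>c/2$, and $b=c/(4\gamma)$. For every real $\Lambda$,
\begin{equation}
\Lambda+\frac\alpha2\log(1-2b)\leq c\Big(-\frac c2+\gamma+\frac\Lambda c+I_{sph}(c,\alpha)\Big),\label{eq:param}
\end{equation}
with equality if $4\gamma^2(1-2b)=\alpha$.
\end{lemma}

\begin{proof}
For $s>0$ let $q(s)=-s-\frac{\alpha}{2c}\log(1+\frac{c}{2s})$. The derivative $q'(s)=-1+\frac{\alpha}{2s(2s+c)}$ is decreasing and vanishes at $s=-\hat\gamma$. Hence $I_{sph}(c,\alpha)=\max_{s>0}q(s)$, and
\[
I_{sph}(c,\alpha)\geq q\Big(\gamma-\frac c2\Big)=\frac c2-\gamma+\frac{\alpha}{2c}\log(1-2b).
\]
This is (\ref{eq:param}). At $s=\gamma-c/2$ we have $2s(2s+c)=4\gamma^2(1-2b)$, which gives the case of equality.
\end{proof}

The following theorem collects what we have shown about the sectional threshold.

\begin{theorem}[Sectional threshold -- lifted bound in every dimension]\label{thm:sec}
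For all $0<b<1/2$ and $\nu\geq0$,
\begin{equation}
p_{sec}\leq2\exp\Big(n\Big[\Lambda_{sec}(b,\nu)+\frac\alpha2\log(1-2b)\Big]\Big).\label{eq:psec}
\end{equation}
Consequently, for all $c>0$,
\begin{equation}
p_{sec}\leq2\exp\Big(nc\Big[-\frac c2+I_{sec}(c,\beta)+I_{sph}(c,\alpha)\Big]\Big),\label{eq:psecc}
\end{equation}
and part 1 of Theorem \ref{thm:main} holds.
\end{theorem}

\begin{proof}
Inequality (\ref{eq:psec}) is (\ref{eq:escapef}) with $S=S_K$ and $f=f_K$. For $b=c/(4\gamma)$, the expression minimized in (\ref{eq:Isec}) is $\gamma+\Lambda_{sec}(b,\nu)/c$. So Lemma \ref{lem:param}, followed by the infimum over $\gamma$ and $\nu$, gives (\ref{eq:psecc}). The bracket in (\ref{eq:psecc}) does not depend on $n$, and under (\ref{eq:cond}) it is negative for some $c>0$.
\end{proof}

The direct bound corresponds to small $b$.

\begin{corollary}[Sectional threshold -- direct bound]\label{cor:sec}
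If $\alpha>\beta E(|z|+\nu)^2+(1-\beta)E(|z|-\nu)_+^2$ for some $\nu\geq0$, then $p_{sec}$ decays exponentially in $n$.
\end{corollary}

\begin{proof}
The bracket in (\ref{eq:psec}) vanishes at $b=0$, and the assumption says that its derivative there is negative.
\end{proof}

\noindent\textbf{Remark:} To first order in $b$, identity (\ref{eq:line}) reads $E\inf_tN(\h+t\av)^2=EN(\h)^2-1$. This is an averaged form of the classical area formula $\frac12\int\rho^2=\frac12\int(p^2-p'^2)$ for a planar convex body with radial function $\rho$ and support function $p$ (see \cite[Chapter 1]{Santalo}). The body is the convex hull of the points $\pm(\h^T\w,\av^T\w)$, $\w\in S$. The area formula suggested Lemma \ref{lem:line}, although the proof does not use it.

\section{Lifted $\ell_1$-minimization strong threshold}
\label{sec:str}

Let $p_{str}$ be the probability that some $k$-sparse $\x$ is not recovered. The set $S_{str}=\bigcup_{|K|=k}S_K$ is compact, and the argument following (\ref{eq:SK}) gives $p_{str}\leq P(S_{str}\cap\ker A\neq\emptyset)$.

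\subsection{Upper-bounding $p_{str}$}

We need one function $f$ that dominates every $f_K$. For $\nu,\mu\geq0$ put
\[
\psi(u)=\max\big((|u|+\nu)^2-\mu,\ (|u|-\nu)_+^2+\mu\big).
\]
The $i$th term of $f_K(\uv)$ is at most $\psi(u_i)+\mu$ if $i\in K$, and at most $\psi(u_i)-\mu$ otherwise. So for every $K$ of size $k$,
\begin{equation}
f_K(\uv)\leq f_{str}(\uv):=\mu(2k-n)+\sum_{i=1}^n\psi(u_i).\label{eq:fstr}
\end{equation}
By independence, $Ee^{bf_{str}(\h)}=e^{n\Lambda_{str}(b,\nu,\mu)}$, where
\[
\Lambda_{str}(b,\nu,\mu)=b\mu(2\beta-1)+\log Ee^{b\psi(z)}.
\]

\begin{theorem}[Strong threshold -- lifted bound in every dimension]\label{thm:str}
For all $0<b<1/2$ and $\nu,\mu\geq0$,
\begin{equation}
p_{str}\leq2\exp\Big(n\Big[\Lambda_{str}(b,\nu,\mu)+\frac\alpha2\log(1-2b)\Big]\Big).\label{eq:pstr}
\end{equation}
Consequently $p_{str}\leq2\exp\big(nc[-\frac c2+I_{str}(c,\beta)+I_{sph}(c,\alpha)]\big)$ for all $c>0$, and part 2 of Theorem \ref{thm:main} holds.
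\end{theorem}

\begin{proof}
By (\ref{eq:fsec}) and (\ref{eq:fstr}), we may apply (\ref{eq:escapef}) with $S=S_{str}$ and $f=f_{str}$. This gives (\ref{eq:pstr}). For $b=c/(4\gamma)$ and $\mu=4\gamma\eta$ we have $b\psi=c\theta$ and $b\mu=c\eta$. Thus the expression minimized in (\ref{eq:Istr}) is $\gamma+\Lambda_{str}(b,\nu,\mu)/c$. Apply Lemma \ref{lem:param} and take the infimum over $\gamma,\nu,\eta$.
\end{proof}

\begin{corollary}[Strong threshold -- direct bound]\label{cor:str}
Define $\tau$ by $P(|z|\geq\tau)=\beta$. If
\[
\alpha>E\big[(|z|+\nu)^2\,\mathbf{1}_{|z|\geq\tau}\big]+E\big[(|z|-\nu)_+^2\,\mathbf{1}_{|z|<\tau}\big]
\]
for some $\nu\geq0$, then $p_{str}$ decays exponentially in $n$.
\end{corollary}

\begin{proof}
The difference $(|u|+\nu)^2-(|u|-\nu)_+^2$ is non-negative and nondecreasing in $|u|$. Let $2\mu$ be its value at $\tau$. Then the first entry of $\psi$ attains the maximum for $|u|\geq\tau$, and the second for $|u|<\tau$. The assumption therefore reads $\alpha>\mu(2\beta-1)+E\psi(z)$. So the bracket in (\ref{eq:pstr}), which vanishes at $b=0$, has a negative derivative there.
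\end{proof}

\section{Lifted $\ell_1$-minimization strong threshold; non-negative $\x$}
\label{sec:non}

Now add the constraint $\hat\x\geq0$ to (\ref{eq:l1}), as in \cite{DT}. Let $p_{str}^+$ be the probability that some $k$-sparse $\x\geq0$ is not the unique minimizer of this program. Define the compact sets
\[
S_K^+=\Big\{\w\in S^{n-1}:\ \sum_{i=1}^nw_i\leq0,\ \ w_i\geq0\mbox{ for }i\notin K\Big\},\qquad
S_{str}^+=\bigcup_{|K|=k}S_K^+.
\]
If $\x\geq0$ is supported in $K$ and is not recovered, then some nonzero $\dv\in\ker A$ satisfies $\x+\dv\geq0$ and $\sum_i(x_i+d_i)\leq\sum_ix_i$. Then $\dv/\|\dv\|_2\in S_K^+$. Hence $p_{str}^+\leq P(S_{str}^+\cap\ker A\neq\emptyset)$.

\subsection{Upper-bounding $p_{str}^+$}

For $\nu,\mu\geq0$ put
\[
\psi^+(u)=\max\big((u-\nu)^2-\mu,\ (u-\nu)_+^2+\mu\big),\qquad
f_{str}^+(\uv)=\mu(2k-n)+\sum_{i=1}^n\psi^+(u_i).
\]
Let $\w\in S_K^+$. We use $\sum_iw_i\leq0$, then the signs of $\w$ outside $K$ with the Cauchy--Schwarz inequality, and then the termwise bound that gave (\ref{eq:fstr}):
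\begin{equation}
\uv^T\w\leq\sum_{i=1}^n(u_i-\nu)w_i
\leq\Big(\sum_{i\in K}(u_i-\nu)^2+\sum_{i\notin K}(u_i-\nu)_+^2\Big)^{1/2}
\leq\sqrt{f_{str}^+(\uv)}.\label{eq:fnon}
\end{equation}
By independence, $Ee^{bf_{str}^+(\h)}=e^{n\Lambda_{str}^+(b,\nu,\mu)}$, where
\[
\Lambda_{str}^+(b,\nu,\mu)=b\mu(2\beta-1)+\log Ee^{b\psi^+(z)}.
\]

\begin{theorem}[Strong threshold, non-negative $\x$ -- lifted bound in every dimension]\label{thm:non}
For all $0<b<1/2$ and $\nu,\mu\geq0$,
\begin{equation}
p_{str}^+\leq2\exp\Big(n\Big[\Lambda_{str}^+(b,\nu,\mu)+\frac\alpha2\log(1-2b)\Big]\Big).\label{eq:pnon}
\end{equation}
Consequently $p_{str}^+\leq2\exp\big(nc[-\frac c2+I_{str}^+(c,\beta)+I_{sph}(c,\alpha)]\big)$ for all $c>0$, and part 3 of Theorem \ref{thm:main} holds.
\end{theorem}

\begin{proof}
Inequality (\ref{eq:pnon}) is (\ref{eq:escapef}) with $S=S_{str}^+$ and $f=f_{str}^+$. For $b=c/(4\gamma)$ and $\mu=4\gamma\eta$, the expression minimized in (\ref{eq:Inon}) is $\gamma+\Lambda_{str}^+(b,\nu,\mu)/c$. Apply Lemma \ref{lem:param} and take the infimum over $\gamma,\nu,\eta$.
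\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\begin{corollary}[Strong threshold, non-negative $\x$ -- direct bound]
Define $\tau$ by $P(z\leq\tau)=\beta$. If
\[
\alpha>E\big[(z-\nu)^2\,\mathbf{1}_{z\leq\tau}\big]+E\big[(z-\nu)_+^2\,\mathbf{1}_{z>\tau}\big]
\]
for some $\nu\geq0$, then $p_{str}^+$ decays exponentially in $n$.
\end{corollary}

\begin{proof}
The difference $(u-\nu)^2-(u-\nu)_+^2=(\nu-u)_+^2$ is nonincreasing in $u$. With $2\mu=(\nu-\tau)_+^2$, the assumption therefore reads $\alpha>\mu(2\beta-1)+E\psi^+(z)$. Conclude from (\ref{eq:pnon}) as in Corollary \ref{cor:str}.
\end{proof}

\section{Conclusion}
\label{sec:conc}

All three lifted bounds of \cite{StojnicLift} follow from the one-equation inequality (\ref{eq:step}). That inequality asks only that the bad directions form a compact set of unit vectors, so their combinatorial structure plays no part in the probabilistic argument. Its consequence (\ref{eq:escape}) is sharp: both sides equal $1$ when $S$ is the unit sphere of an $(m+1)$-dimensional subspace.

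The proof also shortens the statement. In each case, with $\Lambda$ equal to $\Lambda_{sec}$, $\Lambda_{str}$, or $\Lambda_{str}^+$, recovery has overwhelming probability as soon as
\begin{equation}
\alpha>\inf_{0<b<1/2,\ \nu,\mu\geq0}\ \frac{2\Lambda}{-\log(1-2b)}.\label{eq:explicit}
\end{equation}
The right side depends only on $\beta$, and the two parameters $c$ and $\gamma$ have merged into $b$. By Lemma \ref{lem:param}, condition (\ref{eq:cond}) implies (\ref{eq:explicit}). Conversely, given $b$, the choice $\gamma=\frac12\sqrt{\alpha/(1-2b)}$ and $c=4b\gamma$ gives equality in (\ref{eq:param}), so (\ref{eq:explicit}) implies (\ref{eq:cond}). The threshold curves obtained here are therefore exactly those of \cite{StojnicLift}. We make no claim about their distance from the true thresholds.

\begin{thebibliography}{99}

\bibitem{ALMT}
D.~Amelunxen, M.~Lotz, M.~B. McCoy, and J.~A. Tropp.
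Living on the edge: phase transitions in convex programs with random data.
\emph{Information and Inference}, 3:224--294, 2014. arXiv:1303.6672.

\bibitem{BSS}
A.~S. Bandeira, A.~Singer, and T.~Strohmer.
\emph{Mathematics of Data Science}. arXiv:2607.11938, 2026.

\bibitem{CRT}
E.~Cand\`es, J.~Romberg, and T.~Tao.
Stable signal recovery from incomplete and inaccurate measurements.
\emph{Comm. Pure Appl. Math.}, 59:1207--1223, 2006.

\bibitem{Donoho}
D.~L. Donoho.
High-dimensional centrally symmetric polytopes with neighborliness proportional to dimension.
\emph{Discrete Comput. Geom.}, 35:617--652, 2006.

\bibitem{DT}
D.~L. Donoho and J.~Tanner.
Neighborliness of randomly projected simplices in high dimensions.
\emph{Proc. Natl. Acad. Sci. USA}, 102:9452--9457, 2005.

\bibitem{Gordon85}
Y.~Gordon.
Some inequalities for Gaussian processes and applications.
\emph{Israel J. Math.}, 50:265--289, 1985.

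\bibitem{Gordon88}
Y.~Gordon.
On Milman's inequality and random subspaces which escape through a mesh in $\mathbb{R}^n$.
In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, pages 84--106. Springer, 1988.

\bibitem{MT}
M.~B. McCoy and J.~A. Tropp.
From Steiner formulas for cones to concentration of intrinsic volumes.
\emph{Discrete Comput. Geom.}, 51:926--963, 2014. arXiv:1308.5265.

\bibitem{Pisier}
G.~Pisier.
Probabilistic methods in the geometry of Banach spaces.
In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, pages 167--241. Springer, 1986.

\bibitem{Rock}
R.~T. Rockafellar.
\emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{Santalo}
L.~A. Santal\'o.
\emph{Integral Geometry and Geometric Probability}. Addison-Wesley, 1976.

\bibitem{StojnicVarious}
M.~Stojnic.
Various thresholds for $\ell_1$-optimization in compressed sensing. arXiv:0907.3666, 2009.

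\bibitem{StojnicLift}
M.~Stojnic.
Lifting $\ell_1$-optimization strong and sectional thresholds. arXiv:1306.3770, 2013.

\bibitem{StojnicHop}
M.~Stojnic.
Lifting/lowering Hopfield models ground state energies. arXiv:1306.3975, 2013.

\end{thebibliography}

\end{document}
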